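# Duality for ε-variational inequalities via linear functional analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cioban and Csetnek attached a dual problem to an ε-variational inequality built from a set-valued operator and a proper convex perturbation function. Primal solvability implies dual solvability under a regularity condition, and the converse holds when the function is lower semicontinuous. We give a short proof of both implications. It covers the continuity, Fréchet space, finite-dimensional and closedness regularity conditions, and rests on the Hahn–Banach, Fenchel–Moreau and linear open mapping theorems. Under the first three conditions we construct a multiplier algebraically and then show that it is automatically continuous. In Fréchet spaces this takes one estimate on a weighted $\ell^1$ space, which replaces the convex open mapping theorems used in earlier proofs.

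*MSC:* 58E35, 49N15, 90C46, 46A30

*Keywords:* ε-variational inequalities; perturbation functions; conjugate functions; automatic continuity

## 1. Introduction

Dual variational inequalities go back to Mosco [1], who obtained them by inverting a convex subdifferential. Kum, Kim and Lee [2] treated approximate solutions in finite dimensions, for a convex function composed with a linear map. Cioban and Csetnek [3] included both schemes in a single one, governed by a proper convex function $\Phi$ on a product of locally convex spaces. By their main result, a primal solution produces a dual one if $\Phi$ satisfies a regularity condition, and a dual solution produces a primal one if $\Phi$ is lower semicontinuous.

The difficulty lies in the first implication, for which [3] relies on the ε-subdifferential calculus. The relevant calculus rule comes from an exact formula for the conjugate of $\Phi(\cdot,0)$ (see [4–6]). Under interiority conditions, that formula is derived from the subdifferentiability of a marginal function, which in turn is derived from its relative continuity. In Fréchet spaces, continuity requires a convex open mapping theorem of Robinson–Ursescu type [7, 8]. The most economical treatment of this case known to us is due to Simons [9, Theorem 4]. It still starts from such a result, the Rodrigues–Simons lemma [10], and continues with a convexity estimate and the Hahn–Banach–Lagrange theorem.

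In this paper we replace this chain by two short lemmas. The first produces a linear multiplier without any topology. Its continuity is immediate under the continuity and finite-dimensional conditions. The second lemma settles the Fréchet case by transferring the question to a *linear* surjection between Fréchet spaces. We need no subdifferential calculus, no strong duality theorem, no continuity theory for convex functions and no new category or successive approximation argument. The closedness condition and the converse implication each take one direct argument with the Fenchel–Moreau theorem. The schemes of [1, 2] are recovered at the end.

Several ingredients are known. Algebraic multipliers under core conditions are classical (see [11] for a recent account). The argument for the closedness condition is the usual one (cf. [5]), and the converse implication follows Mosco's idea. Convex series were studied by Jameson [12], and presenting a space as a quotient of an $\ell^1$-type space is an old device (cf. [13]). The closest precedents we know for passing from linear to convex open mapping statements are [14], on cones mapped onto Banach spaces, and [15], on absolutely convex CS-closed sets. Our contribution is the linearization in Lemma 3.2 and the short complete proof that results from it.

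## 2. Preliminaries

Throughout, $X$ and $Y$ are real separated locally convex spaces with topological duals $X^*$ and $Y^*$. A Fréchet space is a complete metrizable locally convex space. The symbols $\operatorname{dom}$, $\operatorname{epi}$, $\operatorname{lin}$, $\operatorname{ri}$ and $\operatorname{pr}$ stand for domain, epigraph, linear hull, relative interior and projection. If $U$ is convex and contains $0$, then $\operatorname{cone}U=\bigcup_{t>0}tU$, and $0\in\operatorname{sqri}U$ means that this cone is a closed linear subspace.

The conjugate and biconjugate of $f:X\to\overline{\mathbb R}$ are
$$f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\},\qquad f^{**}(x)=\sup_{x^*\in X^*}\{\langle x^*,x\rangle-f^*(x^*)\}.$$
For $f(\bar x)\in\mathbb R$ and $\varepsilon\ge0$, we write $x^*\in\partial_\varepsilon f(\bar x)$ if $f(x)\ge f(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon$ for all $x$. The inverse of $F:X\rightrightarrows X^*$ is $F^{-1}(x^*)=\{x:x^*\in F(x)\}$.

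We use three textbook theorems.

* **Hahn–Banach** [16, Chapter 3]. A real-valued sublinear function on a vector space majorizes a linear functional. A continuous linear functional on a subspace of a locally convex space has a continuous linear extension to the whole space.
* **Open mapping** [16, Chapter 2]. A continuous linear surjection between Fréchet spaces is open.
* **Fenchel–Moreau** [4, Section 2.3]. If $f$ is proper, convex and lower semicontinuous on a separated locally convex space, then $f^*$ is proper and $f^{**}=f$. This applies in particular on $(X^*,w(X^*,X))$, whose dual is $X$.

## 3. Duality for the general ε-variational inequality

Let $\varepsilon\ge0$ and $F:X\rightrightarrows X^*$. Let $\Phi:X\times Y\to\overline{\mathbb R}$ be proper and convex, with
$$0\in D:=\operatorname{pr}_Y(\operatorname{dom}\Phi).$$
These assumptions hold throughout the section. The primal and dual problems are

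$$\begin{array}{ll}(\mathrm{VI})^\Phi_\varepsilon&\text{Find }\bar x\in X\text{ such that, for some }v\in F(\bar x),\\&\langle v,x-\bar x\rangle\ge\Phi(\bar x,0)-\Phi(x,0)-\varepsilon\quad\forall x\in X;\\[8pt](\mathrm{DVI})^\Phi_\varepsilon&\text{Find }(\bar x^*,\bar y^*)\in X^*\times Y^*\text{ such that, for some }w\in F^{-1}(-\bar x^*),\\&\langle x^*-\bar x^*,w\rangle\le\Phi^*(x^*,y^*)-\Phi^*(\bar x^*,\bar y^*)+\varepsilon\quad\forall(x^*,y^*)\in X^*\times Y^*.\end{array}$$

At a solution, the value $\Phi(\bar x,0)$, respectively $\Phi^*(\bar x^*,\bar y^*)$, is required to be finite. We consider four regularity conditions.

* $(RC_1)$ There is $x'\in X$ such that $\Phi(x',\cdot)$ is finite and continuous at $0$.
* $(RC_2)$ $X$ and $Y$ are Fréchet spaces, $\Phi$ is lower semicontinuous and $0\in\operatorname{sqri}D$.
* $(RC_3)$ $\operatorname{lin}D$ is finite-dimensional and $0\in\operatorname{ri}D$.
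* $(RC_4)$ $\Phi$ is lower semicontinuous and $\operatorname{pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*)$ is closed in $(X^*,w(X^*,X))\times\mathbb R$.

Condition $(RC_2)$ includes its variants with the interior or the core of $D$ (cf. [17]). The text of [3] available to us ends in its Section 2. We have therefore written out the problems from the description in its introduction, and taken the standard list of conditions from [5]. Our numbering may differ from that of [3].

We begin with the algebraic step.

**Lemma 3.1.** *Suppose that $Y_0:=\operatorname{cone}D$ is a linear subspace and that $\Phi(\cdot,0)\ge0$. Then there is a linear functional $\ell:Y_0\to\mathbb R$ such that*
$$\ell(y)\le\Phi(x,y)\qquad\forall(x,y)\in X\times Y_0.\tag{1}$$

**Proof.** The set
$$K=\{t(y,r):t>0,\ (x,y,r)\in\operatorname{epi}\Phi\text{ for some }x\in X\}$$
is a convex cone whose projection on $Y$ is $Y_0$. For $y\in Y_0$ put $p(y)=\inf\{r:(y,r)\in K\}<+\infty$. If $(y,r),(-y,s)\in K$, then $(0,r+s)\in K$, so $r\ge-s$ because $\Phi(\cdot,0)\ge0$. Hence $p$ is real-valued. It is sublinear since $K$ is a convex cone. The Hahn–Banach theorem gives a linear $\ell\le p$, and this $\ell$ satisfies (1). ∎

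The next lemma is the main step.

**Lemma 3.2.** *Under $(RC_2)$, every linear functional $\ell$ on $Y_0=\operatorname{cone}D$ that satisfies (1) is continuous.*

**Proof.** Let $(|\cdot|_n)_{n\ge1}$ denote increasing sequences of seminorms defining the topologies of $X$ and $Y$, and put $|(x,y,r)|_n=|x|_n+|y|_n+|r|$.

The symmetric set $B=D\cap(-D)$ absorbs every point of $Y_0$, since $D$ is convex, contains $0$ and has the subspace $Y_0$ as its conical hull. For each $b\in B$ choose a point $z_b=(x_b,b,r_b)\in\operatorname{epi}\Phi$. Let $E$ be the space of all $\lambda:B\to\mathbb R$ such that
$$\|\lambda\|_n:=\sum_{b\in B}|\lambda(b)|\,\bigl(1+|z_b|_n+|z_{-b}|_n\bigr)<+\infty\qquad\forall n\ge1.$$
This is a Fréchet space, because a Cauchy sequence converges to its pointwise limit in each of these weighted $\ell^1$ norms. The closed subspace $Y_0$ is also a Fréchet space. The linear map
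$$T:E\to Y_0,\qquad T\lambda=\sum_{b\in B}\lambda(b)\,b,$$
is given by an absolutely convergent series. It is continuous since $|T\lambda|_n\le\|\lambda\|_n$, and surjective since $B$ is absorbing. We claim that
$$\ell(T\lambda)\le\|\lambda\|_1\qquad\forall\lambda\in E.\tag{2}$$

Let $\lambda\ne0$, and list its finite or countable support as $b_1,b_2,\dots$. Put
$$t_k=|\lambda(b_k)|,\qquad c_k=\operatorname{sign}(\lambda(b_k))\,b_k\in B,\qquad m=\sum_kt_k\in(0,+\infty).$$
By the choice of weights, $\sum_kt_kz_{c_k}$ converges absolutely. Its sum has the form $(x,T\lambda,r)$ with $r\le\|\lambda\|_1$. The convex combinations $\sum_{k\le N}t_kz_{c_k}\big/\sum_{k\le N}t_k$ lie in the closed convex set $\operatorname{epi}\Phi$, hence so does their limit $(x,T\lambda,r)/m$. Now (1) gives $\ell(T\lambda/m)\le r/m$, which proves (2).

By the open mapping theorem, $T(\{\lambda:\|\lambda\|_1<1\})$ is a symmetric neighbourhood of $0$ in $Y_0$. By (2), $|\ell|\le1$ on it. ∎

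It follows that continuous affine minorants of $\Phi(\cdot,0)$ extend to continuous affine minorants of $\Phi$.

**Proposition 3.3.** *Assume one of $(RC_1)$–$(RC_4)$. Let $\bar x^*\in X^*$ and $\alpha\in\mathbb R$ satisfy $\Phi(x,0)\ge\langle\bar x^*,x\rangle+\alpha$ for all $x\in X$. Then there is $\bar y^*\in Y^*$ such that*
$$\Phi(x,y)\ge\langle\bar x^*,x\rangle+\langle\bar y^*,y\rangle+\alpha\qquad\forall(x,y)\in X\times Y,\tag{3}$$
*that is, $\Phi^*(\bar x^*,\bar y^*)\le-\alpha$.*

**Proof.** *Conditions $(RC_1)$–$(RC_3)$.* Subtracting $\langle\bar x^*,x\rangle+\alpha$ from $\Phi$ preserves these conditions, so we may assume $\bar x^*=0$ and $\alpha=0$. Each condition makes $Y_0=\operatorname{cone}D$ a linear subspace, and Lemma 3.1 provides a linear $\ell$ satisfying (1). This functional is continuous:

* under $(RC_1)$, because $Y_0=Y$ and $\ell\le\Phi(x',\cdot)$ is bounded above near $0$;
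* under $(RC_2)$, by Lemma 3.2;
* under $(RC_3)$, because $Y_0$ is separated and finite-dimensional.

Extend $\ell$ to $\bar y^*\in Y^*$. Then (3) holds for $y\in Y_0$ by (1), and for $y\notin Y_0$ because $\Phi(x,y)=+\infty$.

*Condition $(RC_4)$.* Put $P=\operatorname{pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*)$ and $g(x^*)=\inf_{y^*\in Y^*}\Phi^*(x^*,y^*)$. We have
$$\{(x^*,r):g(x^*)<r\}\subseteq P\subseteq\operatorname{epi}g.$$
Since $P$ is closed, $P=\operatorname{epi}g$, and $g$ is convex and weak\* lower semicontinuous. Its conjugate on $X$ is $g^*=\Phi^{**}(\cdot,0)=\Phi(\cdot,0)$. This function takes a finite value, so $g$ is proper. The Fenchel–Moreau theorem now gives
$$g(\bar x^*)=\sup_{x\in X}\{\langle\bar x^*,x\rangle-\Phi(x,0)\}\le-\alpha.$$
Thus $(\bar x^*,-\alpha)\in P$, which is the assertion. ∎

We can now prove the two halves of the duality theorem of Cioban and Csetnek.

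**Theorem 3.4.** *Let $\Phi$ be proper and convex with $0\in D$, and assume one of $(RC_1)$–$(RC_4)$. If $\bar x$ solves $(\mathrm{VI})^\Phi_\varepsilon$ with $v\in F(\bar x)$, then there is $\bar y^*\in Y^*$ such that $(-v,\bar y^*)$ belongs to $\partial_\varepsilon\Phi(\bar x,0)$ and solves $(\mathrm{DVI})^\Phi_\varepsilon$ with $w=\bar x$.*

**Proof.** Put $\bar x^*=-v$ and $\alpha=\Phi(\bar x,0)-\langle\bar x^*,\bar x\rangle-\varepsilon$. The primal inequality is exactly the hypothesis of Proposition 3.3. For the resulting $\bar y^*$, inequality (3) says that $(\bar x^*,\bar y^*)\in\partial_\varepsilon\Phi(\bar x,0)$. The value $\Phi^*(\bar x^*,\bar y^*)\le-\alpha$ is finite because $\Phi$ is proper. For all $(x^*,y^*)$,
$$\begin{aligned}\Phi^*(x^*,y^*)&\ge\langle x^*,\bar x\rangle-\Phi(\bar x,0)\\&=\langle x^*-\bar x^*,\bar x\rangle-\alpha-\varepsilon\\&\ge\langle x^*-\bar x^*,\bar x\rangle+\Phi^*(\bar x^*,\bar y^*)-\varepsilon.\end{aligned}$$
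Since $\bar x\in F^{-1}(-\bar x^*)$, this is the dual inequality. ∎

**Theorem 3.5.** *Let $\Phi$ be proper, convex and lower semicontinuous. If $(\bar x^*,\bar y^*)$ solves $(\mathrm{DVI})^\Phi_\varepsilon$ with $w\in F^{-1}(-\bar x^*)$, then $w$ solves $(\mathrm{VI})^\Phi_\varepsilon$ with $v=-\bar x^*$. No regularity condition is required.*

**Proof.** Apply in turn the Fenchel–Moreau theorem, the dual inequality and the definition of $\Phi^*$. For every $x\in X$,
$$\begin{aligned}\Phi(w,0)&=\sup_{(x^*,y^*)}\{\langle x^*,w\rangle-\Phi^*(x^*,y^*)\}\\&\le\langle\bar x^*,w\rangle-\Phi^*(\bar x^*,\bar y^*)+\varepsilon\\&\le\langle-\bar x^*,x-w\rangle+\Phi(x,0)+\varepsilon.\end{aligned}$$
The second line and properness show that $\Phi(w,0)$ is finite. Since $-\bar x^*\in F(w)$, the last line is the primal inequality. ∎

**Remark 3.6.** Baire's theorem enters only through the linear open mapping theorem. Any proof of Theorem 3.4 needs an input of this kind. Indeed, let $A:X\to Y$ be a continuous linear bijection of Fréchet spaces, and let $\Phi$ be the indicator function of its graph, so that $(RC_2)$ holds. Given $x^*\in X^*$, take $F\equiv\{-x^*\}$ and $\bar x=0$. The theorem yields $y^*\in Y^*$ with $\Phi^*(x^*,y^*)$ finite, which means $x^*\circ A^{-1}=-y^*$. Hence $A^{-1}$ is weakly continuous, and therefore continuous because $Y$ is metrizable. This is Banach's inverse mapping theorem.

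## 4. Particular cases

### 4.1. Composition with a linear operator

Let $A:X\to Y$ be linear and continuous, and let $f:Y\to\overline{\mathbb R}$ be proper and convex with $A^{-1}(\operatorname{dom}f)\ne\emptyset$. For $\Phi(x,y)=f(Ax+y)$ we have $D=\operatorname{dom}f-\operatorname{Im}A$. Substituting $u=Ax+y$ shows that $\Phi^*(x^*,y^*)$ equals $f^*(y^*)$ if $x^*=A^*y^*$, and $+\infty$ otherwise.

The primal problem thus asks for $\bar x$ and $v\in F(\bar x)$ with
$$\langle v,x-\bar x\rangle\ge f(A\bar x)-f(Ax)-\varepsilon\qquad\forall x\in X.$$
The dual problem asks for $\bar y^*$ and $w\in A(F^{-1}(-A^*\bar y^*))$ with
$$\langle y^*-\bar y^*,w\rangle\le f^*(y^*)-f^*(\bar y^*)+\varepsilon\qquad\forall y^*\in Y^*.$$

In finite dimensions these are the problems of Kum, Kim and Lee. There $\operatorname{ri}D=\operatorname{ri}(\operatorname{dom}f)-\operatorname{Im}A$, so their condition $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{Im}A\ne\emptyset$ is $(RC_3)$. Theorems 3.4 and 3.5 give their result with the improvements found in [3]. The passage from primal to dual holds under this condition without lower semicontinuity, and also under $(RC_4)$. The reverse passage holds for every proper, convex and lower semicontinuous $f$.

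### 4.2. Mosco's scheme

Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. Take $Y=\{0\}$ and $\Phi(x,0)=f(x)$. Then $(RC_1)$ holds trivially and $\Phi^*(\cdot,0)=f^*$. For $\varepsilon=0$ and a single-valued injective $F$, Theorems 3.4 and 3.5 reduce to the duality theorem of [1].
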